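# GLOBAL CONVERGENCE OF THE LIU-STOREY CONJUGATE GRADIENT METHOD WITH EXACT LINE SEARCH: A SHARP DEGREE BOUND AND AN OPEN SET OF FAILURES

Claude

*Autonomous unpublished manuscript*

*In this paper, we study when the modified Liu-Storey (MLS) method needs a restart safeguard. With exact line search, meaning global minimization along the search ray, the method coincides with the LS, PRP and HS methods. We prove that it then satisfies $\liminf\|g_k\|=0$ on every polynomial of degree at most six with a bounded initial level set. The bound is sharp, since the method can fail on a coercive polynomial of degree eight in five variables. In eight or more variables, we prove that it fails for a $C^1$-open set of objective functions and an open set of starting points. For quartic polynomials with a bounded initial level set, convergence also holds under the strong Wolfe line search with $\sigma\le 1/(2t)$, where $t$ is the MLS parameter.*

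**Keywords:** LS conjugate gradient method; PRP method; Global convergence; Polynomial optimization; Stable nonconvergence.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

for a function $f\in C^1(R^n)$ with gradient $g$. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

where $g_k=g(x_k)$. We write $y_{k-1}=g_k-g_{k-1}$ and use the Euclidean norm. The HS [1], PRP [2,3] and LS [4] choices of $\beta_k$ are among the most successful in computation; see the survey [5]. Following Hager and Zhang [6], Li, Chen and Qu [7] introduced

$$\beta_k^{\rm MLS}=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}-t\,\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2},\qquad t>\frac14 . \tag{3}$$

To obtain convergence under the standard line searches, they added a cautious rule, which restarts the method when $|g_{k-1}^Td_{k-1}|<\varepsilon_1\|d_{k-1}\|$. They left the method without this rule unresolved.

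With exact line search, all these formulas give the same iteration. It converges for strongly convex functions [2], and when the steps tend to zero [8]. Powell [9] showed that it can fail for nonconvex functions with bounded level sets. Later convergence theorems for general functions therefore truncate $\beta_k$ [6,10], change the line search [11], or restart [7]. Recently, Diao [12] gave a counterexample for arbitrary Wolfe constants, with unbounded level sets. For the BFGS method, there are counterexamples with a polynomial objective [13] and with bounded level sets [14].

Each of these counterexamples exhibits one trajectory of one specially constructed function. This leaves two questions. Does the unmodified method converge on the low-degree polynomials for which exact line search is actually used? Does it converge for generic functions and starting points? The purpose of this paper is to answer both.

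1. With exact line search, the method converges on all polynomials of degree at most six with a bounded initial level set. This includes least-squares phase retrieval from intensities, matrix factorization and third-order tensor decomposition, whenever the level set is bounded, for example by a Tikhonov term.
2. For $n\ge5$, it can fail on a coercive polynomial of degree eight.
3. For $n\ge8$, it fails on an open set of functions and starting points. Thus neither random initialization nor a small perturbation of $f$ can replace the safeguard.

To our knowledge, these results are new. The observation that long search directions become nearly parallel goes back to Powell [9] and Gilbert and Nocedal [10]. The geometrically damped cycle in the second result follows the idea of [9,13,14]. The third result needs a different mechanism, in which the choice between competing line minima acts as a feedback that stabilizes the failure.

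Section 2 states the algorithm and a lemma on consecutive search lines. Section 3 contains the convergence theorems, including one for the strong Wolfe line search. Sections 4 and 5 contain the two failure theorems, and Section 6 discusses their scope.

## 2. The algorithm

By the *exact line search* we always mean

$$\alpha_k\in\operatorname{argmin}_{\alpha\ge0}f(x_k+\alpha d_k), \tag{4}$$

with ties broken arbitrarily. The *strong Wolfe conditions*, for $0<\delta<\sigma<1$, are

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{5}$$

**Algorithm 2.1.** (MLS method without safeguard.)

Step 0. Choose $x_0\in R^n$ and $t>1/4$, and put $k=0$.

Step 1. If $g_k=0$, terminate.

Step 2. Form $d_k$ from (2) and (3).

Step 3. Find $\alpha_k>0$ by (4) or by (5), using the same rule for all $k$.

Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

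By [7, Theorem 2.1], for any steplengths,

$$g_k^Td_k\le-\Big(1-\frac1{4t}\Big)\|g_k\|^2. \tag{6}$$

If $g_k^Td_{k-1}=0$ at every step, as under (4), then

$$g_k^Td_k=-\|g_k\|^2,\qquad \beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{7}$$

Our results on (4) therefore apply equally to the LS, PRP, HS and untruncated Hager-Zhang methods.

All our arguments concern iterates near a line. Fix a unit vector $e$ and call $Re$ the *axis*. A system of *sites* is a finite family of distinct numbers $\tau_j$, together with nonzero vectors $\gamma_j\perp e$. The vector $\gamma_j$ represents the gradient near $\tau_je$. Put

$$G_{ij}=\gamma_i^T\gamma_j,\qquad N_j=G_{jj},\qquad \omega_{ij}=(\tau_j-\tau_i)G_{ij}=-\omega_{ji}.$$

For a radius $r>0$, let $I_j=[\tau_j-r,\tau_j+r]$. When $e^Td_k\ne0$, define

$$h_k=\frac1{e^Td_k},\quad u_k=h_kd_k,\quad \ell_k(\tau)=x_k+(\tau-e^Tx_k)u_k,\quad V_j^k=\min_{\tau\in I_j}f(\ell_k(\tau)).$$

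Thus $\ell_k$ is the $k$th search line, and $V_j^k$ is the best value it offers near site $j$.

**Lemma 2.1.** *Suppose that (2) holds and that $h_{k-1}$ and $h_k$ are defined. Then*

$$\ell_k(\tau)-\ell_{k-1}(\tau)=-h_k(\tau-e^Tx_k)\big(g_k-(e^Tg_k)u_{k-1}\big). \tag{8}$$

*Suppose also that $r\le\varepsilon\le1$, $e^Tx_k\in I_i$ and $\|u_{k-1}\|\le2$, and that for each $j$ we have $\|g-\gamma_j\|\le\varepsilon$ on the convex hull of $\ell_{k-1}(I_j)\cup\ell_k(I_j)$. Then*

$$V_j^k=V_j^{k-1}-h_k\big(\omega_{ij}+O(\varepsilon)\big), \tag{9}$$

*with a constant depending only on the sites.*

**Proof.** By (2), $u_k-u_{k-1}=-h_kg_k+a\,u_{k-1}$ for a scalar $a$. The inner product with $e$ gives $a=h_ke^Tg_k$. Both lines pass through $x_k$, so (8) follows.

Under the further hypotheses, $g_k=\gamma_i+O(\varepsilon)$ and $e^Tg_k=O(\varepsilon)$. The mean value theorem gives $f(\ell_k(\tau))-f(\ell_{k-1}(\tau))=-h_k(\omega_{ij}+O(\varepsilon))$ uniformly on $I_j$. Taking minima proves (9). ∎

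## 3. The global convergence of Algorithm 2.1

The following assumption is in force in this section.

**Assumption 3.1.** *$f\in C^1(R^n)$, and $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.*

We say that $f$ has *at most $m$ tangencies* if no line contains $m+1$ distinct points of $\mathcal L$ at which $f$ has a common value and $g$ is nonzero and orthogonal to the line.

A polynomial of degree at most $2m$ has at most $m$ tangencies. Otherwise its restriction to some line, minus a constant, would have $m+1$ double roots. It would vanish identically, and $\mathcal L$ would contain the line.

The first lemma shows that a failure produces tangencies.

**Lemma 3.1.** *Suppose that Algorithm 2.1 does not terminate and $\inf_k\|g_k\|>0$. Then $\|d_k\|\to\infty$. There are indices $k_\nu\to\infty$, a unit vector $e$, points $z_l$ and numbers $0<|H_l|\le1$ such that, for every $l\ge0$,*

$$x_{k_\nu+l}\to z_l,\qquad \frac{d_{k_\nu+l}}{\|d_{k_\nu}\|}\to\frac e{H_l},\qquad \beta_{k_\nu+l+1}\to\frac{H_l}{H_{l+1}} .$$

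*The values $f(z_l)$ are equal, $0\ne g(z_l)\perp e$, and $z_{l+1}-z_l$ is a positive multiple of $H_le$.*

**Proof.** We first show that $g_k^Td_k/\|d_k\|\to0$. Suppose this slope is at most $-a<0$ infinitely often. Under (4), uniform continuity of $g$ near $\mathcal L$ gives a fixed decrease of $f$ at each such step. Under (5), we have $\|y_k\|\ge(1-\sigma)a$, so $\|x_{k+1}-x_k\|$ is bounded below and there is again a fixed decrease. Both are impossible. Now (6) gives $\|d_k\|\to\infty$.

Put $\pi_k=g_k^Td_{k-1}/g_{k-1}^Td_{k-1}$. Then $\pi_k=0$ under (4), $|\pi_k|\le\sigma$ under (5), and

$$\beta_k=\frac{g_k^Ty_{k-1}+t\pi_k\|y_{k-1}\|^2}{|g_{k-1}^Td_{k-1}|}. \tag{10}$$

The denominator is bounded away from zero by (6). Hence $|\beta_k|\le C\|y_{k-1}\|$, and $\beta_k$ is bounded.

Infinitely many $k$ satisfy $\|d_{k+l}\|\ge\|d_k\|$ for all $l\ge 0$. Choose a diagonal subsequence $k_\nu$ of them along which $x_{k_\nu+l}\to z_l$, $\beta_{k_\nu+l}\to b_l$ and $d_{k_\nu}/\|d_{k_\nu}\|\to e$. By (2),

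$$d_{k_\nu+l}/\|d_{k_\nu}\|\to b_1\cdots b_l\,e.$$

So $|b_1\cdots b_l|\ge1$, and we put $H_l=(b_1\cdots b_l)^{-1}$. Since $b_{l+1}\neq0$, the bound on $\beta_k$ gives $z_{l+1}\ne z_l$. The other assertions follow from $\alpha_k>0$, the convergence of $f(x_k)$ and the limit of the slopes. ∎

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $f$ have at most two tangencies; in particular, $f$ may be a polynomial of degree at most four. If Algorithm 2.1 uses (5) with $\sigma\le1/(2t)$, then it terminates or $\liminf\|g_k\|=0$.*

**Proof.** Otherwise Lemma 3.1 applies, and $z_l$ alternates between two points. The signs of $H_l$ alternate too, so $\beta_{k_\nu+1}$ and $\beta_{k_\nu+2}$ have negative limits. Both numerators in (10) are therefore eventually bounded above by a negative constant. But their sum has lower limit at least $(1-2t\sigma)\|g(z_1)-g(z_0)\|^2\ge0$. ∎

With three tangencies, signs alone give no contradiction, and we must use global minimality. We first study the system obtained in the limit. A site $j$ is *ahead* of $i$ in direction $H$ if $(\tau_j-\tau_i)H>0$.

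**Lemma 3.3.** *Consider three sites and an infinite sequence $(i_l,H_l,v^l)$, with $H_l\ne0$ and $v^l\in R^3$. Suppose that, for all $l$, with $i=i_l$ and $j=i_{l+1}$:*

*(a) $j$ is ahead of $i$ in direction $H_l$, and $N_iH_l=(N_j-G_{ij})H_{l+1}$;*

*(b) $v_j^l\le v_q^l$ for $q=i$ and for every $q$ ahead of $i$;*

*(c) $v_q^{l+1}=v_q^l-H_{l+1}\omega_{jq}$ for every $q$.*

*Then $H_l$ is unbounded.*

**Proof.** Let $\tau_1<\tau_2<\tau_3$, with gaps $\Delta_1=\tau_2-\tau_1$ and $\Delta_2=\tau_3-\tau_2$. Call (c) the *update* at $j$. Call the move $i\to j$ a *turn* if $H$ changes sign, that is, if $G_{ij}>N_j$. For a turn, the Cauchy-Schwarz inequality gives $N_j<N_i$, and

$$G_{ij}|H_{l+1}|=N_j|H_{l+1}|+N_i|H_l|\ge2G_{ij}\sqrt{|H_lH_{l+1}|}.$$

Thus a turn multiplies $|H|$ by at least $4$, and the reverse of a turn is not a turn.

Every move into $1$ or $3$ is a turn. No move into $2$ is a turn, since its reverse would follow. At most one of $1\to3$ and $3\to1$ occurs, and by reflection we may assume that $3\to1$ does not. After an initial part, the sequence consists of *long rounds* $1\to2\to3\to2\to1$ and *short rounds* $1\to3\to2\to1$.

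Let $a_m,p_m,-c_m,-q_m$ be the successive values of $H$ in round $m\ge0$, with $p_m=0$ in a short round. Then

$$p_m\le c_m/4,\qquad q_m\le a_{m+1}/4 .$$

By (a), the ratio $\lambda=a_{m+1}/c_m$ is constant. The ratio $c_m/a_m$ is a constant $\mu$ in long rounds and a constant $\mu'\ge4$ in short rounds.

We have $\omega_{12}>0$, since $2\to1$ is a turn. Likewise $\omega_{23}>0$ if a long round occurs. In a short round, $v_2\ge v_3$ before the update at $3$ and $v_2\le v_3$ after it. So $\omega_{23}\ge0$ in all cases.

Put $\chi=|G_{13}|\le\sqrt{N_1N_3}$. By (a),

$$G_{12}a_{m+1}=N_1a_{m+1}+N_2q_m\ge N_1a_{m+1}+N_3c_m.$$

In a long round, similarly, $G_{23}c_m\ge N_3c_m+N_1a_m$. Hence

$$G_{12}\ge2\chi/\sqrt\lambda,\qquad\text{and}\qquad G_{23}\ge2\chi/\sqrt\mu\ \text{ if a long round occurs.} \tag{11}$$

By (b), $v_1-v_2\ge0$ on leaving $3$, and $v_1-v_2\le0$ after the next update at $2$. So $-\omega_{12}q_{m-1}\le v_1-v_2\le0$ just before the update at $1$ in round $m\ge1$. Adding the updates of that round gives

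$$\omega_{12}(a_m+p_m-q_m-q_{m-1})+\omega_{23}c_m\le\omega_{13}c_m. \tag{12}$$

Let $Y_m$ be $v_3-v_2$ just after the update at $1$ in round $m$. By (b), $Y_m\le0$ in a short round, and $0\le Y_m\le\omega_{23}p_m$ in a long round. Also,

$$Y_{m+1}=Y_m+\omega_{23}(c_m-p_m+q_m)+(\omega_{12}-\omega_{13})\lambda c_m .$$

If $\lambda\le1$ and round $m$ is long, (11) gives $\omega_{12}-\omega_{13}\ge-\Delta_2\chi\ge-\omega_{23}\sqrt\mu/2$. In this case,

$$Y_{m+1}\ge\omega_{23}c_m\Big(\frac34-\frac{\lambda\sqrt\mu}2\Big). \tag{13}$$

*Long rounds.* We claim that $\lambda\mu>1$ if some round $m\ge1$ is long. Otherwise $q_m,q_{m-1}\le a_m/4$ and $G_{12}\ge2\chi\sqrt\mu$. Then (11) and (12) give

$$\frac{(\Delta_1+2\Delta_2)\chi}{\sqrt\mu}\le\frac{\omega_{12}}{2\mu}+\omega_{23}<(\Delta_1+\Delta_2)\chi .$$

Thus $\mu>1$, so $\lambda<1$ and $\lambda\sqrt\mu<1$. By (13), $Y_{m+1}>\omega_{23}c_m/4$. Round $m+1$ is therefore long, and

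$$Y_{m+1}\le\omega_{23}c_{m+1}/4=\lambda\mu\,\omega_{23}c_m/4,$$

a contradiction.

*Short rounds.* If there are none, or if $\lambda\mu'>1$, the claim gives $a_m\to\infty$. Suppose instead that $\lambda\mu'\le1$. Then $\lambda\le1/4$, and $\omega_{13}>0$ because $1\to3$ is a turn.

On arrival at $1$ we have $v_3\ge v_2\ge v_1$. If round $m\ge1$ is short, then after the first update of round $m+1$,

$$v_3-v_1\ge\omega_{13}(c_m-a_m-a_{m+1})>0 .$$

So round $m+1$ is long. Consequently every sufficiently late short round is preceded by a long one. For such a pair, (13) forces $\lambda\sqrt\mu\ge3/2$, so the pair multiplies $a_m$ by $\lambda^2\mu\mu'\ge9$. Every other late round multiplies it by $\lambda\mu>1$. Hence $a_m$ is unbounded. ∎

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $f$ have at most three tangencies; in particular, $f$ may be a polynomial of degree at most six. Then Algorithm 2.1 with the exact line search (4) terminates or satisfies $\liminf\|g_k\|=0$.*

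**Proof.** Suppose not. Apply Lemma 3.1 and translate so that $z_0=0$. For $l\ge l_0$, the sequence $z_l$ takes only values that it takes infinitely often. The argument of Theorem 3.2, with $\pi_k=0$, excludes two such values. So there are three, say $\tau_je$. Make them sites with $\gamma_j=g(\tau_je)$, and write $z_l=\tau_{i_l}e$. Condition (a) of Lemma 3.3 follows from (7).

Pass to a subsequence with $\|x_{k_\nu+l}-z_l\|\le1/\nu$ for $l\le\nu$, and use the radius $r=1/\nu$. Put $D_\nu=\|d_{k_\nu}\|$. For fixed $l>l_0$ and $k=k_\nu+l$, the lines $\ell_{k-1}$ and $\ell_k$ tend to the axis. Lemma 2.1 and continuity of $g$ give

$$D_\nu(V_j^k-V_j^{k-1})\to-H_l\,\omega_{i_lj}. \tag{14}$$

For large $\nu$, the search ray contains $\ell_k(I_j)$ whenever $j$ is ahead of $i_l$. By (4),

$$V_{i_{l+1}}^k=f(x_{k+1})\le V_j^k\quad(j\text{ ahead}),\qquad f(x_{k+1})\le f(x_k)=V_{i_l}^{k-1}. \tag{15}$$

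Put $f^{(\nu)}=f(x_{k_\nu+l_0+1})$. By (14) and (15), $D_\nu(f(x_{k_\nu+l})-f^{(\nu)})$ is bounded in $\nu$ whenever $l>l_0$ and $i_l=i_{l_0+1}$. Such $l$ are arbitrarily large, so monotonicity gives boundedness for every $l>l_0$.

Each site is visited, so (14) now shows that every $D_\nu(V_j^{k_\nu+l}-f^{(\nu)})$ is bounded in $\nu$. Let $v_j^l$ be its limit along a diagonal subsequence. Since $\omega_{ii}=0$, (14) and (15) yield conditions (b) and (c). Lemma 3.3 contradicts $|H_l|\le1$. ∎

## 4. The failure on a polynomial of degree eight

We first realize any system of $m\ge2$ sites by a polynomial. Write $x=\tau e+p$ with $p\perp e$, and let

$$\varphi(\tau)=\prod_j(\tau-\tau_j)^2 .$$

Fix a zero $\tau_*$ of $\varphi'$ strictly between two adjacent sites, and put $x_*=\tau_*e$. We treat $*$ as an initial index, with $G_{*j}=0$.

For $\xi\in R^m$, let $\psi_\xi$ be the polynomial of degree at most $m+1$ with $\psi_\xi(\tau_j)=\xi_j$, $\psi_\xi(\tau_*)=0$ and $\psi_\xi'(\tau_*)=-1$. Let $\Gamma$ be the vector polynomial of degree at most $m$ with $\Gamma(\tau_j)=\gamma_j$ and $\Gamma(\tau_*)=0$. For $0<\rho\le1$, define

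$$P_\xi(x)=\varphi(\tau)+\rho\,\psi_\xi(\tau)+\Gamma(\tau)^Tp+\|p\|^{2m}. \tag{16}$$

Its leading form is $\tau^{2m}+\|p\|^{2m}$, and $\nabla P_\xi(x_*)=-\rho e$.

Given $M\ge2$, fix a closed ball $\mathcal B$ containing unit neighborhoods of all $\tau_je$, so large that $P_\xi\ge2$ outside $\mathcal B$ whenever $\|\xi\|_\infty\le M$ and $\rho\le1$. We consider $f\in C^1(R^n)$ and $x_0$ such that

$$|f-P_\xi|\le\rho^3\ \text{ and }\ \|g-\nabla P_\xi\|\le\rho^3\ \text{ on }\mathcal B,\qquad f\ge1\ \text{ outside }\mathcal B,\qquad\|x_0-x_*\|\le\rho^3. \tag{17}$$

We use the scaled quantities

$$\eta_k=h_k\|g_k\|^2/\rho,\qquad v^k=V^k/\rho .$$

A move $i\to j$ is *regular* if $|1-G_{ij}/N_j|\ge1/2$. A *guided run* starts with $i_0=*$. At step $k$, it selects a regular move to a site $i_{k+1}$ ahead of $i_k$ in direction $\eta_k$. It takes for $x_{k+1}$ a minimizer of $f$ on $\ell_k(I_{i_{k+1}})$, and computes $d_{k+1}$ by (2) and (3).

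**Lemma 4.1.** *Fix the sites, $M$ and $\varepsilon>0$. There is $r>0$ such that the following holds for all sufficiently small $\rho$, all $\|\xi\|_\infty\le M$ and all data satisfying (17). First,*

$$|\eta_0-1|\le\varepsilon,\qquad\|v^0-\xi\|_\infty\le\varepsilon. \tag{18}$$

*Next, suppose that a guided run has reached index $k$ with $\sum_{l\le k}|\eta_l|\le M$, and put $i=i_k$.*

*(i) Every guided step $i\to j$ satisfies $g_{k+1}^Td_k=0$, $\|g_{k+1}-\gamma_j\|\le\varepsilon$ and, for all sites $q$,*

$$\Big|\frac{\eta_k}{\eta_{k+1}}-\Big(1-\frac{G_{ij}}{N_j}\Big)\Big|\le\varepsilon,\qquad\Big|v_q^{k+1}-v_q^k+\frac{\eta_{k+1}}{N_j}\omega_{jq}\Big|\le\varepsilon|\eta_{k+1}|. \tag{19}$$

*(ii) Suppose that $k=0$, or that some site $j$ ahead has $v_j^k<v_i^k$. Then the points allowed by (4) are exactly the minimizers on those segments $\ell_k(I_j)$ for which $v_j^k$ is least among the sites ahead.*

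*(iii) If $f=P_\xi$, then $f\circ\ell_k$ is strictly convex on each $I_j$.*

**Proof.** Constants in this proof depend only on the sites and $M$. Choose $r$ small in terms of these and $\varepsilon$. In particular, the $I_j$ are disjoint, they exclude $\tau_*$, and $\varphi''>0$ on them. Outside their interiors, $\varphi\ge c(r)>0$. Then take $\rho$ small compared with $r$ and $c(r)$.

We have $g_0=-\rho e+O(\rho^3)$. So $\eta_0=1+O(\rho^2)$, and $\ell_0$ is within $O(\rho^2)$ of the axis in $\mathcal B$. Since $\varphi\ge0=\varphi(\tau_j)$, we obtain $v_j^0=\xi_j+O(r)$. This proves (18).

We show inductively that

$$\|\ell_k(\tau)-\tau e\|\le C\rho\Big(1+\sum_{l\le k}|\eta_l|\Big)(1+|\tau|). \tag{20}$$

Given (20), we have $f\circ\ell_k=\varphi+O(\rho)$ in $\mathcal B$. A minimizer on $\ell_k(I_j)$ is therefore interior. Hence $g_{k+1}^Td_k=0$ and $g_{k+1}=\gamma_j+O(r)$. By (2) and (7),

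$$\rho\eta_k\,e^Td_{k+1}=g_{k+1}^Ty_k-\rho\eta_k\,e^Tg_{k+1}=N_j-G_{ij}+O(r).$$

This is nonzero for a regular move. Division by $\|g_{k+1}\|^2$ gives the first part of (19), and $|\eta_{k+1}|\le3|\eta_k|$. Now (8) gives (20) for $k+1$, and Lemma 2.1 gives the second part of (19).

For (ii), note that the ray contains $\ell_k(I_j)$ for every $j$ ahead, and the minimum there is $O(\rho)$. Away from the segments $\ell_k(I_q)$, the values on the ray are at least $\min\{1,c(r)-O(\rho)\}$. The only other segment that the ray can meet is $\ell_k(I_i)$, which the hypothesis excludes. Finally, $(P_\xi\circ\ell_k)''=\varphi''+O(\rho)$ on $I_j$, which gives (iii). ∎

**Theorem 4.2.** *For every $n\ge5$, there are a coercive polynomial of degree eight on $R^n$ and a starting point for which Algorithm 2.1 with (4) has a unique steplength at every step and satisfies $\|g_k\|\ge1/2$ for all $k\ge1$.*

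**Proof.** Take $(\tau_1,\dots,\tau_4)=(-100,-99,99,100)$, $\tau_*=0$ and

$$G=\begin{pmatrix}1&3&0&1/20\\3&16&-2/11&0\\0&-2/11&16&3\\1/20&0&3&1\end{pmatrix}.$$

On symmetric and antisymmetric vectors, $G$ reduces to the positive definite blocks $\begin{pmatrix}1\pm1/20&3\\3&16\mp2/11\end{pmatrix}$. So suitable vectors $\gamma_j\perp e$ exist. We have

$$\omega_{12}=\omega_{34}=3,\qquad\omega_{13}=\omega_{24}=0,\qquad\omega_{14}=10,\qquad\omega_{23}=-36.$$

Prescribe the periodic itinerary $i_1,i_2,\ldots=3,4,2,1,\ldots$. The factors $1-G_{ij}/N_j$ alternate between $1$ and $-2$. Without errors, (18) and (19) would give

$$\bar\eta_0,\bar\eta_1,\ldots=1,\ 1,\ -\tfrac12,\ -\tfrac12,\ \tfrac14,\ \tfrac14,\ldots.$$

Define $\bar v_q^k=\sum_{l>k}\bar\eta_l\,\omega_{i_lq}/N_{i_l}$. Summing the geometric series, we find

$$\bar v^0=\tfrac1{24}(163,\,96,\,84,\,86),\qquad\bar v^1=\tfrac1{24}(163,\,42,\,84,\,81.5).$$

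The vector $\bar v^{k+2}$ is $\bar v^k/2$ with its entries reversed. Hence the prescribed next site always has a strictly smaller value than the current site and every other site ahead. The margin is at least $|\bar\eta_k|/12$.

Apply Lemma 4.1 with $M=10$, a small $\varepsilon$, $f=P_\xi$ and $x_0=x_*$. Let $\xi$ range over the cube $\|\xi-\bar v^0\|_\infty\le1$. By (19), $|\eta_k|$ decays geometrically and $\sum|\eta_k|=4+O(\varepsilon)$. The guided run therefore exists for all $k$. By (iii), each iterate is unique and continuous in $\xi$.

The vectors $v^k$ converge uniformly in $\xi$, so their limit $v^\infty(\xi)$ is continuous. Summing (19) gives

$$v^\infty(\xi)=\xi-\bar v^0+O(\varepsilon).$$

Thus $\xi\mapsto\xi-v^\infty(\xi)$ maps the cube into itself. Brouwer's theorem gives a $\xi$ with $v^\infty(\xi)=0$.

For this $\xi$, sum (19) from $k$ to infinity. We have $\eta_l/\eta_k=(\bar\eta_l/\bar\eta_k)(1+O(\varepsilon))^{l-k}$, and the terms decay geometrically. Therefore

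$$v^k/|\eta_k|=\bar v^k/|\bar\eta_k|+O(\varepsilon)$$

uniformly in $k$. For small $\varepsilon$, the strict comparisons persist. By (ii) and (iii), every guided step is the unique step allowed by (4). Part (i) gives the gradient bound. ∎

A polynomial of odd degree has no bounded level set $\mathcal L$. So eight is the least degree at which the method with (4) can fail under Assumption 3.1.

## 5. The failure on an open set of problems

The preceding example requires $\xi$ to be tuned, because an error in $v^k$ is magnified relative to $\eta_k\to0$. We now construct sites for which the line search corrects such errors itself. There is a group of three sites at each end, where the method turns, and one site in the middle.

Let $\theta>0$ be small, and put

$$c=\frac1\theta,\qquad T=\frac{100}{\theta^2},\qquad\kappa=\frac{10}9,\qquad\nu=\frac1{200},\qquad\mu=\frac{16}5+\frac\nu{15}.$$

The seven sites are

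$$\tau_0=0,\qquad\tau_{\pm1}=\pm(T-8),\qquad\tau_{\pm2}=\pm(T-3),\qquad\tau_{\pm3}=\pm T .$$

For $i,j\in\{1,2,3\}$, let

$$(G_{ij})=\begin{pmatrix}1/(3\theta)&3&2+\theta(\mu-3)\\3&1/\theta&2+\theta(\mu-1)\\2+\theta(\mu-3)&2+\theta(\mu-1)&1\end{pmatrix},\qquad G_{-i,-j}=\kappa G_{ij},\qquad N_0=2 .$$

Thus $\omega_{12}=15$, $\omega_{13}=16+O(\theta)$ and $\omega_{23}=6+O(\theta)$. Put

$$w_1=(1+\theta\mu)\omega_{13}-55\theta,\qquad w_2=(1+\theta\mu)\omega_{23}-7\theta,\qquad w_3=0 .$$

The remaining entries of the symmetric matrix $G$ are defined by

$$\omega_{0j}=\omega_{-j,0}=c,\qquad\omega_{-i,j}=2c-w_i-\kappa w_j. \tag{21}$$

These entries of $G$ are $O(\theta)$, and $G_{\pm3,0}/N_0=\nu\theta$. All off-diagonal ratios $G_{ij}/\sqrt{N_iN_j}$ are $O(\sqrt\theta)$. So $G$ is positive definite for small $\theta$, and the sites exist whenever $n\ge8$.

Take $\tau_*\in(0,\tau_1)$, and define $\xi$ by

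$$\xi_0=0,\qquad\xi_3=-0.2c,\qquad\xi_2=\xi_3-3\theta,\qquad\xi_1=\xi_3-18\theta,$$

$$\xi_{-j}=0.75c+(\xi_j-\xi_3)-(1-\theta\mu)w_j\qquad(j=1,2,3).$$

**Lemma 5.1.** *Let $\theta$ be sufficiently small, $\varepsilon=\theta^3$ and $M=\theta^{-3}$. Consider any finite sequence $(i_k,\eta_k,v^k)$, with $i_0=*$, that satisfies (18) and (19), and in which $i_{k+1}$ always minimizes $v_j^k$ among the sites ahead. Then $\sum|\eta_k|\le M$. At every index, including the last, there are sites ahead and every minimizing move is regular. Moreover,*

$$\min_{j\ \rm ahead}v_j^k\le v_{i_k}^k-\tfrac12\theta|\eta_k|\qquad(k\ge1). \tag{22}$$

**Proof.** All constants in $O(\cdot)$ are absolute. Call $\eta_k/N_{i_k}$ the *weight* of the update at $i_k$.

A *pass* runs from one end site, or from $*$, through the update at the opposite end site. Number the passes $m=0,1,\ldots$, so that even passes go to the right. A *round* is an even pass together with the following pass. Let $E_m$ be the value of $|\eta|$ at the start of pass $m$. At the start of an even pass, define

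$$A_m=\frac{v_2-v_1}{15\theta E_m},\quad B_m=\frac{v_3-v_2}{6\theta E_m},\quad U=\frac{v_3-v_0}{cE_m},\quad U'=\frac{v_{-3}-v_0}{cE_m},\quad S=U+U'.$$

For odd $m$, define $A_m$ and $B_m$ in the same way from the sites $-1,-2,-3$. Let

$$K_1=[-0.9,2.3]\times[0.1,0.9],\qquad K_2=[0.1,2.6]\times[0.6,1.2].$$

We prove, by induction in time, that

$$(A_m,B_m)\in K_1\cup K_2\quad\text{at the start of every pass,} \tag{23}$$

$$|U|\le0.45,\quad U'\ge0.1,\quad0.3\le S\le0.8\quad\text{at the start of every round.} \tag{24}$$

Initially, $(A_0,B_0,U,U')=(1,0.5,-0.2,0.75)+O(\theta)$. Steps 1 and 2 describe passes whose first move goes to the site $0$ or to the opposite group. Step 3 verifies in turn that each pass is of this kind.

*Step 1: one pass.* Let $s_m=1$ if pass $m$ visits the site $0$, and $s_m=0$ otherwise. Consider an even pass. Up to the error in (19), an update at $0$ changes all values in a group equally. The pass enters the right group with

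$$\eta=E_m(1+\nu\theta s_m+O(\theta^2)).$$

Since $B_m\ge0.1$, it enters at $1$ or $2$. Up to $O(\theta)$, an update at $1$ subtracts $(3,\frac12)$ from the current $(A,B)$, and an update at $2$ subtracts $(1,1)$. There are thus three possible routes:

| Route | Necessary condition | Amount $(W_m,Z_m)$ subtracted before the update at $3$ |
|---|---|---|
| $2,3$ | $A_m\le0.01$ | $(1,1)$ |
| $1,3$ | $A_m\ge-0.01,\ B_m\le0.51$ | $(3,\frac12)$ |
| $1,2,3$ | $A_m\ge-0.01,\ B_m\ge0.49$ | $(4,\frac32)$ |

In the first two cases, (23) forces $(A_m,B_m)\in K_1$. After an update at $1$ we have $A\le-0.4+O(\theta)$. After an update at $2$ we have $B\le-0.1+O(\theta)$. This proves (22) at these sites.

The factors $1-G_{ij}/N_j$ for $1\to2$, $1\to3$ and $2\to3$ are

$$1-3\theta,\qquad-1-\theta(\mu-3),\qquad-1-\theta(\mu-1).$$

So all moves are regular, the sign of $\eta$ changes only at $3$, and

$$E_{m+1}=E_m\big(1+\theta(\nu s_m+W_m-\mu)+O(\theta^2)\big). \tag{25}$$

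The weights at $1$ and $2$ total $E_m(\theta W_m+O(\theta^2))$, and the weight at $3$ is $-E_{m+1}$. Hence the total weight of the right group is

$$-E_m\big(1+\nu\theta s_m-\theta\mu+O(\theta^2)\big), \tag{26}$$

whichever route is taken.

An odd pass is the mirror image. The factor $\kappa$ cancels in the updates within the left group and in (25). The total weight of that group is $-1/\kappa$ times (26).

*Step 2: the values inside a group.* Let $m$ be even. The update at $3$ changes $v_j-v_3$ by $-E_{m+1}(\omega_{j3}+O(\varepsilon))$. By (21) and (26), the next pass changes it by

$$w_jE_{m+1}(1+\nu\theta s_{m+1}-\theta\mu)+O(\theta^2E_{m+1}).$$

The sum of these two changes is $\theta E_{m+1}(-55+16\nu s_{m+1}+O(\theta))$ for $j=1$. It is $\theta E_{m+1}(-7+6\nu s_{m+1}+O(\theta))$ for $j=2$. The same calculation applies to the left group when $m$ is odd. Therefore

$$A_{m+2}=A_m-W_m+\tfrac{16}5-\tfrac23\nu s_{m+1}+O(\theta),\qquad B_{m+2}=B_m-Z_m+\tfrac76-\nu s_{m+1}+O(\theta). \tag{27}$$

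In each formula, the last two terms total at most $0.01$ in absolute value. The three routes place $(A_{m+2},B_{m+2})$, respectively, in

$$[1.29,2.22]\times[0.25,1.08],\qquad[0.18,2.51]\times[0.75,1.19],\qquad[-0.82,1.81]\times[0.14,0.88].$$

All three rectangles lie in $K_1\cup K_2$. Also $s_0=0$, and the choice of $\xi_{-j}$ gives $(A_1,B_1)=(1,0.5)+O(\theta)$. Thus (23) is preserved. These formulas also show that the values within either group differ by $O(E_m)=O(\theta)cE_m$ throughout pass $m$.

*Step 3: one round.* Suppose that (24) holds at the start of a round. Write $s=s_m$ and $s'=s_{m+1}$. Throughout the round, $|\eta|=E_m(1+O(\theta))$. By (21), an update of weight $H$ adds $(-H,H)/E_m+O(\theta)$ to the current $(U,U')$.

Since $U'\ge0.1$, the first move goes to $0$ or to the right group, and (22) holds at $-3$. If $s=1$, then $U\ge-O(\theta)$. If $s=0$, then $U\le O(\theta)$; this is also true in the initial pass. Hence

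$$Y:=U-s/2\in[-\tfrac12-O(\theta),\,O(\theta)]. \tag{28}$$

If $s=1$, then $Y\le-0.05$, which gives (22) at $0$.

After the right group, the pair $(U,U')$ has become $(Y+1,\ S-1-Y)+O(\theta)$. Its first entry exceeds $0.49$. So the next move goes to $0$ or to the left group, and (22) holds at $3$. Moreover,

$$s'=1\ \Rightarrow\ Y\le S-1+O(\theta),\qquad s'=0\ \Rightarrow\ Y\ge S-1-O(\theta). \tag{29}$$

If $s'=1$, the update at $0$ reduces the second entry to at most $-0.2+O(\theta)$. This again gives (22).

The left group has total weight $(0.9+O(\theta))E_m$. So the next round starts with

$$U^+=Y+0.1+s'/2+O(\theta),\qquad S^+=S+O(\theta). \tag{30}$$

Up to $O(\theta)$, we have $U^+\in[-0.4,0.1]$ if $s'=0$, and $U^+\in[0.1,S-0.4]$ if $s'=1$. The first two inequalities of (24) are preserved.

We also need the frequency of $s'=1$. If $s'=1$, the next round has $s=1$. Consequently, up to $O(\theta)$, the next value of $Y$ is always $Y+0.1$ or $Y-0.4$. By (28), the second case occurs at least once in any six consecutive transitions. It produces a value at most $-0.4+O(\theta)$. By (29), over $J$ consecutive rounds,

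$$\sum s'=0\ \text{ if all start with }S\le0.45,\qquad\sum s'\ge\frac J6-2\ \text{ if all start with }S\ge0.65. \tag{31}$$

*Step 4: the bound on $S$.* Put $Q=v_3+v_{-3}-2v_0$. Up to the error in (19), updates at $0$ and $\pm3$ leave $Q$ unchanged. For $j=1,2$, an update of weight $H$ lowers $Q$ by $|H|(\omega_{j3}+\kappa w_j)$ at $j$, and by $|H|(\kappa\omega_{j3}+w_j)$ at $-j$. Thus

$$10\,\theta E_m\le\text{decrease of }Q\text{ in pass }m\le O(\theta E_m). \tag{32}$$

At the start of a round, $Q=cE_mS$. So $\log Q$ changes by only $O(\theta^2)$ per round.

Consider $J\le1/\theta$ consecutive rounds that start with (24). Summing (30) and the first formula in (27), and using the boundedness of $U$ and $A$, we get

$$\sum s=\sum s'+\frac J5+O(1),\qquad\sum W=\frac{32}5J-\frac23\nu\sum(s+s')+O(1).$$

Here $\sum W$ runs over all $2J$ passes. Substituting in (25) and using the value of $\mu$, we obtain

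$$\log\frac{S_{\rm end}}{S_{\rm start}}=-\theta\Big[\frac{2\nu}3\Big(\sum s'-\frac J{10}\Big)+O(1)\Big]. \tag{33}$$

Fix $J$ large. By (31) and (33), $S$ increases over any $J$ such rounds that all start with $S\le0.45$. It decreases over any $J$ such rounds that all start with $S\ge0.65$. Now take $\theta$ so small that $S$ varies by less than $0.05$ during $J$ rounds.

Suppose that $S$ first leaves $[0.3,0.8]$ by exceeding $0.8$. Since initially $S=0.55+O(\theta)$, more than $J$ rounds have passed. The last $J$ all started in $[0.75,0.8]$. So $S$ decreased over them, which is a contradiction. A first exit below $0.3$ is excluded in the same way. This completes the induction.

Finally, $Q$ is initially less than $c$ and is positive at the start of each round. By (32), the sum of $E_m$ over completed rounds is at most $c/(10\theta)$. Each pass has at most four updates, and $|\eta|$ changes by a factor $1+O(\theta)$ in a round. Hence $\sum|\eta_k|=O(\theta^{-2})\le M$. ∎

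**Theorem 5.2.** *Let $n\ge8$. There are a polynomial $P$ of degree $14$ with positive definite leading form, a closed ball $\mathcal B$ outside which $P\ge2$, a point $x_*$ and constants $\zeta,\delta_0>0$ with the following property. Suppose that $f\in C^1(R^n)$ and*

$$|f-P|\le\zeta\ \text{ and }\ \|\nabla f-\nabla P\|\le\zeta\ \text{ on }\mathcal B,\qquad f\ge1\ \text{ outside }\mathcal B,\qquad\|x_0-x_*\|\le\zeta .$$

*Then every run of Algorithm 2.1 with the exact line search (4) is infinite, and*

$$\|g_k\|\ge\tfrac12\qquad\text{for all }k\ge1 .$$

*All its steps satisfy the strong Wolfe conditions (5) for every $\delta\le\delta_0$ and every $\sigma\in(\delta,1)$.*

**Proof.** Fix $\theta$, $\varepsilon$ and $M$ as in Lemma 5.1. Take $r$ and a small $\rho$ from Lemma 4.1, and put $P=P_\xi$ and $\zeta=\rho^3$.

Suppose that up to index $k$ the run is guided and has used only minimizing moves. Then Lemma 5.1 gives $\sum_{l\le k}|\eta_l|\le M$ and (22). By Lemma 4.1(ii), the next exact step goes to a minimizing site ahead. This move is regular by Lemma 5.1, so the step is guided. Induction proves this for all $k$. Since $N_j\ge1$, Lemma 4.1(i) gives the gradient bound.

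For $k\ge1$, (19) and (22) give

$$f(x_k)-f(x_{k+1})=\rho\big(v_{i_k}^{k-1}-v_{i_{k+1}}^k\big)\ge\tfrac13\rho\theta|\eta_k| .$$

On the other hand,

$$\alpha_k|g_k^Td_k|=\rho|\eta_k|\,|e^T(x_{k+1}-x_k)|\le3T\rho|\eta_k| .$$

So the first inequality of (5) holds with $\delta_0=\theta/(9T)$. It also holds for $k=0$ when $\rho$ is small, because the decrease is then $\varphi(\tau_*)+O(\rho)$. The second inequality holds because $g_{k+1}^Td_k=0$. ∎

The leading form of $P$ is positive definite. Every polynomial of degree $14$ whose coefficients are close enough to those of $P$ is therefore coercive and satisfies the hypotheses. We obtain the following consequence.

**Corollary 5.3.** *For $n\ge8$, the LS, PRP, HS and MLS methods with the exact line search (4) fail for a nonempty open set of pairs $(f,x_0)$, where $f$ is a coercive polynomial of degree $14$ on $R^n$. If the coefficients of $f$ and the starting point are drawn from an everywhere positive joint density, failure has positive probability.*

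## 6. Final remarks

By Theorem 3.2, the cautious rule of [7] can be omitted on quartic problems with a bounded initial level set, under the strong Wolfe line search with $\sigma\le1/(2t)$. This covers the value $t=2.55$ used in [7] together with $\sigma=0.1$. By Theorem 5.2, the rule cannot be omitted from the Wolfe convergence theorem [7, Theorem 4.3], even if that theorem is restricted to generic functions and starting points. The constant $\delta_0$ is very small, however, and we make no such claim for larger Armijo constants or for backtracking.

The failure theorems concern global minimization along the ray. If the first local minimizer is taken instead, $f$ is monotone along each step. On a polynomial with a bounded level set, the steps then tend to zero, since otherwise $f$ would be constant on a limiting segment. Powell's convergence result [8] applies in that case.

All results are for exact arithmetic, and we report no numerical experiments. We do not know whether the dimensions five and eight are minimal.
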